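# A short facet proof for the (s,t) inequalities of the maximum edge-weighted clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djeumou Fomeni proved that, for the maximum edge-weighted clique problem with size bound $b$, an $(s,t)$ inequality supported on a double star defines a facet if each centre has between $1$ and $b-2$ leaves and there are at least $b-1$ leaves in total. We give a simpler, self-contained proof under the same hypotheses. The original nine-step determination of coefficients is replaced by one application of the rank–nullity theorem.

**Keywords:** Edge-weighted clique problem, Boolean quadric polytope, $(s,t)$ inequalities, facet defining inequalities.

## 1 Introduction

In the maximum edge-weighted clique problem (MEWCP), the nodes and edges of a complete graph on $N=\{1,\dots,n\}$ carry real weights, and one seeks a heaviest clique among those with at most $b$ nodes, where $b$ is a given integer. This amounts to maximising a linear function over the polytope

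$$\mathcal Q:=\operatorname{conv}\Big\{(x,y)\in\{0,1\}^{d}:\ \sum_{i\in N}x_i\le b,\ \ y_{ij}=x_ix_j\ \text{ for every edge } \{i,j\}\Big\},\qquad d:=n+\binom n2 .$$

Facets of $\mathcal Q$ serve as cutting planes in branch-and-cut algorithms, see [4, 6]. Djeumou Fomeni [1] showed that the $(s,t)$ inequalities of [2] include a large family of facets, each supported on a double star.

This paper gives a simpler proof of that theorem. If the double star has $m$ leaves, the inequality depends only on $y_{st}$ and on $m$ linear forms, one for each leaf. These forms make up a linear map. On the span of the face, its image has dimension $m$, and its kernel contains one independent vector for each of the $d-m-1$ coordinates that are not edges of the double star. The two numbers add up to $d-1$.

Section 2 recalls the inequalities and the earlier work, and Section 3 contains the theorem and its proof.

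## 2 Literature review

We discuss only the work closest to ours. Other facets of $\mathcal Q$ can be found in [4, 6]. None of the results mentioned in this section is used in the proof.

### 2.1 The (s,t) inequalities

Djeumou Fomeni, Kaparis and Letchford [2] obtained the $(s,t)$ inequalities by multiplying a linear constraint by $x_sx_t$ and bounding each cubic term by a linear expression in $x$ and $y$. For the size constraint of the MEWCP, a member of the family is specified by distinct nodes $s,t$ and disjoint sets $S,T,W\subseteq N\setminus\{s,t\}$. The facet theorem of [1] concerns the members with $W=\emptyset$, namely

$$\sum_{i\in S}y_{is}+\sum_{i\in T}y_{it}\ \le\ |S|\,x_s+|T|\,x_t+\big(b-2-|S|-|T|\big)\,y_{st}. \tag{1}$$

The edges $\{s,t\}$, $\{i,s\}$ for $i\in S$, and $\{i,t\}$ for $i\in T$ form a *double star* with centres $s$ and $t$. When $|S|+|T|=b-1$, inequality (1) is the tree inequality of Johnson, Mehrotra and Nemhauser [3] for this tree.

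### 2.2 The earlier facet proof

The only earlier proof of the full theorem that we know of is the one in [1]. It takes an arbitrary valid inequality that is tight on the face. Steps 1–5 find its zero coefficients class by class, and step 6 equates the coefficients of the leaf edges by exchanging two leaves. Steps 7–9 solve for the remaining coefficients and reassemble (1).

We use the same tight cliques as [1], and we borrow the exchange of two leaves. Our contribution is the dimension count through the map $z$ defined below, together with a single rule that produces all the kernel vectors. One triangular matrix then replaces the separate arguments of steps 2–5, and the computations of steps 7–9 are not needed. The triangularity is an instance of a standard property of the zeta matrix of a partial order, see Rota [5]. We check it directly.

## 3 Facet proof

We index the coordinates of $\mathbb R^d$ by the subsets of $N$ of size one or two. For $U\subseteq N$, let $v(U)$ be the 0-1 vector whose coordinate $I$ equals $1$ exactly when $I\subseteq U$. Thus $\mathcal Q$ is the convex hull of the vectors $v(U)$ with $|U|\le b$.

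**Theorem 1** (Djeumou Fomeni [1, Theorem 2]). *Let $s,t$ be distinct nodes, and let $S,T$ be disjoint non-empty subsets of $N\setminus\{s,t\}$ with $|S|\le b-2$, $|T|\le b-2$ and $|S\cup T|\ge b-1$. Then (1) defines a facet of $\mathcal Q$.*

*Proof.* Put $L=S\cup T$, $m=|L|$ and $k=m-(b-2)$. The hypotheses give $0<k<m$. Define a linear map $z:\mathbb R^d\to\mathbb R^L$ by

$$z_i=x_s-y_{is}\quad(i\in S),\qquad z_i=x_t-y_{it}\quad(i\in T).$$

Then (1) reads

$$\sum_{i\in L}z_i\ \ge\ k\,y_{st}. \tag{2}$$

This holds at every $v(U)$ with $|U|\le b$. Indeed, $z\ge0$ there, and if $s,t\in U$ then $z$ is the indicator vector of $L\setminus U$, which has at least $k$ elements.

The face defined by (2) contains the origin, and it is proper because it does not contain $v(\{s\})$. It therefore suffices to show that its linear span $V$ has dimension at least $d-1$. We examine the image and the kernel of $z$ on $V$.

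1. *The image.* For each $k$-element set $K\subseteq L$, the clique $\{s,t\}\cup(L\setminus K)$ has $b$ nodes. Its vector is tight for (2) and is mapped by $z$ to the indicator vector of $K$. These indicator vectors span $\mathbb R^L$: since $0<k<m$, their differences include all differences of two unit vectors, and their coordinate sum is not zero. Hence $\dim z(V)=m$.

2. *The kernel.* Let $\mathcal I$ be the set of the $d-m-1$ coordinates that are not edges of the double star. Each $I\in\mathcal I$ contains at most one centre. Form $\bar I$ from $I$ by adding the leaves of that centre, if there is one: add $S$ if $s\in I$, and add $T$ if $t\in I$. Then $|\bar I|\le 2+(b-2)=b$, and both $z$ and $y_{st}$ vanish at $v(\bar I)$. So $v(\bar I)\in V\cap\ker z$.

   The sets $\bar I$ are distinct. Indeed, since $I$ is not an edge of the double star, we recover it from $\bar I$ by deleting the leaves of the centre that $\bar I$ contains, if any. Also, $I\subseteq\bar J$ implies $\bar I\subseteq\bar J$, because $\bar J$ contains the leaves of any centre it contains. So for distinct $I,J\in\mathcal I$, coordinate $I$ of $v(\bar J)$ is zero unless $|\bar I|<|\bar J|$. If we order $\mathcal I$ by non-decreasing $|\bar I|$, the matrix $\big(v(\bar J)_I\big)_{I,J\in\mathcal I}$ is therefore triangular, with ones on the diagonal. Hence $\dim(V\cap\ker z)\ge d-m-1$.

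By the rank–nullity theorem, $\dim V\ge m+(d-m-1)=d-1$. $\square$
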